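# Acceptance rate tuning of the Langevin algorithm can have many solutions on strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Metropolis adjusted Langevin algorithm with a truncated drift chooses its scale by solving $\tau(\sigma)=0.574$, where $\tau$ is the acceptance rate in stationarity. Its convergence theorem assumes that $\tau$ crosses this level only once. We show that strong log-concavity of the target does not imply this, even when the proposal covariance is proportional to the target covariance. In high dimension, with no truncation or a large truncation level, the graph of $\log\tau$ can approximate a vertically compressed copy of any continuous function, around any level and over a range of scales of any ratio. The compression is strong but independent of the dimension. As a consequence, the adapted scale can settle, with positive probability, in each of any number of widely separated intervals. The targets are smooth and isotropic, but their condition number is not controlled. An explicit example of non-monotonicity is also given.

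**Key words:** adaptive MCMC, Langevin algorithm, acceptance rate, log-concave measures, stochastic approximation.

## 1 Introduction

The scale of the Metropolis adjusted Langevin algorithm (MALA) is usually chosen so that 57.4% of the proposals are accepted (Roberts and Rosenthal (1998)). Atchadé (2006) automated this rule for the truncated drift version (T-MALA) of Roberts and Tweedie (1996). His algorithm learns the scale and the covariance matrix together. He proved that the scale converges to a deterministic limit if the acceptance rate crosses the desired level once, and remarked that this assumption is hard to verify and might fail.

Later work either leaves the set of solutions unspecified (Atchadé and Fort (2012)) or treats the acceptance rate as decreasing in practice (Robnik and Seljak (2026)). For the Random Walk Metropolis (RWM) algorithm, uniqueness results for symmetric unimodal targets appear in Sherlock and Roberts (2009) and Vihola (2012). We know of no result that decides the question for Langevin proposals on log-concave targets.

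This paper asks which shapes the acceptance curve can take when the target is smooth and strongly log-concave and its covariance has been learned exactly. If the dimension and the truncation level are large, every continuous shape occurs approximately, with small amplitude. The tuning equation can then have any number of well separated solutions, and the adapted scale has no deterministic limit.

The construction has two ingredients. First, in a narrow valley a gradient step of one particular length carries a point to its mirror image, and this move is accepted. Second, ordinary moves could hide this resonance, so we suppress them with a rapidly oscillating perturbation of the potential. The cosine perturbation we use is that of Chewi et al. (2021), who used it to force rejection. Vogrinc and Kendall (2021) and Lee, Shen and Tian (2021) give related constructions. What we add is a way to switch the perturbation off on a chosen set without losing convexity, so that the resonant moves survive.

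Section 2 states the results, Section 3 works out an example, and Section 4 contains the proofs.

## 2 The acceptance rate of the T-MALA

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$. For $\delta\in[0,\infty]$, let $D(x)$ be the projection of $-\nabla U(x)$ on the centered ball of radius $\delta$. Let $q_{\sigma,\Lambda}(x,\cdot)$ be the density of $N(x+\frac{\sigma^2}{2}D(x),\sigma^2\Lambda)$. Thus $\delta=0$ gives the RWM and $\delta=\infty$ gives the MALA. Put
$$p(x,y)=\pi(x)q_{\sigma,\Lambda}(x,y),\qquad p^*(x,y)=p(y,x).$$
A proposal is accepted with probability $\alpha_{\sigma,\Lambda}=1\wedge(p^*/p)$. The acceptance rate in stationarity is
$$\tau_\delta(\sigma,\Lambda)=\iint p\wedge p^*,\qquad \tau_\delta(\sigma):=\tau_\delta(\sigma,I_d).\tag{2.1}$$
It is continuous in $(\sigma,\Lambda)$ by Scheffé's lemma. Formula (2.1) also makes sense for a convex $U$ that is nonsmooth or takes the value $+\infty$, with $p(x,\cdot)=0$ where $\pi(x)=0$.

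For the proposal $N(x-\frac12S^2\nabla U(x),S^2)$, with $S$ a positive diagonal matrix,
$$\log\frac{p^*}{p}(x,y)=U(x)-U(y)+\tfrac12(y-x)\cdot\big(\nabla U(x)+\nabla U(y)\big)+\tfrac18\big(|S\nabla U(x)|^2-|S\nabla U(y)|^2\big).\tag{2.2}$$

### 2.1 Possible shapes of the acceptance curve

Any failure of monotonicity is caused by the drift. The next statement is included for comparison. Its first part is the classical monotonicity of heat content, applied to level sets.

**Proposition 2.1.** *For every density $\pi$, the function $\tau_0$ is strictly decreasing. Whenever the drift is defined, $|\tau_\delta(\sigma)-\tau_0(\sigma)|\le0.4\,\sigma\delta$.*

Let $\mathcal U_d$ be the class of densities $\pi\propto e^{-U}$ on $\mathbb R^d$ with mean $0$ and covariance $I_d$, such that $U$ is $C^\infty$, $\nabla^2U$ is bounded, and $\nabla^2U\ge\frac13I_d$.

**Theorem 2.1.** *Let $B>1$, let $f$ be continuous on $[1,B]$, and let $\varepsilon>0$. There is $\omega=\omega(B,f,\varepsilon)>0$ with the following property. For every $\bar\tau\in(0,1)$ and every sufficiently large $d$, there are $\pi\in\mathcal U_d$, $\sigma_*>0$ and $\delta_*<\infty$ such that*
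$$\bar\tau^{\,1-\omega(f(s)-\varepsilon)}\le\tau_\delta(\sigma_*s)\le\bar\tau^{\,1-\omega(f(s)+\varepsilon)},\qquad s\in[1,B],\quad\delta\in[\delta_*,\infty].\tag{2.3}$$

**Remark 2.1.**

1. The difference $\tau_\delta(\sigma_*s)-\bar\tau$ has the sign of $f(s)$ wherever $|f(s)|>\varepsilon$. So $\tau_\delta(\sigma)=0.574$ can have arbitrarily many solutions, separated by arbitrarily large factors.
2. For $\bar\tau=e^{-1/\omega}$, (2.3) reads $|\log(\tau_\delta(\sigma_*s)/\bar\tau)-f(s)|\le\varepsilon$. At low acceptance rates no compression is needed.
3. Our $\omega$ is very small, and the upper bound on $\nabla^2U$ depends on $d$. We do not decide whether large oscillations around $0.574$ are possible. Nor do we decide whether that level can be crossed several times in low dimension or with a bounded condition number.

### 2.2 Consequences for the adaptive algorithm

We use the following form of Atchadé's algorithm. Fix $0<\varepsilon_1<A_1$, $\varepsilon_2>0$ and $\gamma_n=1\wedge c_0(n+1)^{-\lambda}$, where $c_0>0$ and $\frac12<\lambda\le1$. Let $p_1$ be the projection on $[\varepsilon_1,A_1]$. Let $p_2$ and $p_3$ be the projections on the centered Frobenius and Euclidean balls of radius $A_1$.

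**Algorithm 2.1.** Start from $X_0,\mu_0\in\mathbb R^d$, $\sigma_0>0$ and a positive semidefinite $\Gamma_0$. At time $n$, let $\Lambda_n=\Gamma_n+\varepsilon_2I_d$.

1. Draw $Y_{n+1}\sim q_{\sigma_n,\Lambda_n}(X_n,\cdot)$. Take $X_{n+1}=Y_{n+1}$ with probability $\alpha_{n+1}=\alpha_{\sigma_n,\Lambda_n}(X_n,Y_{n+1})$, and $X_{n+1}=X_n$ otherwise.
2. Update
$$\sigma_{n+1}=p_1\big(\sigma_n+\gamma_n(\alpha_{n+1}-\bar\tau)\big),\qquad\mu_{n+1}=p_3\big(\mu_n+\gamma_n(X_{n+1}-\mu_n)\big),$$
$$\Gamma_{n+1}=p_2\big(\Gamma_n+\gamma_n((X_{n+1}-\mu_n)(X_{n+1}-\mu_n)'-\Gamma_n)\big).$$

**Theorem 2.2.** *Let $\bar\tau,\varepsilon_2\in(0,1)$, and let $K_1,\dots,K_J\subset[1,\infty)$ be disjoint compact intervals of positive length. For every sufficiently large $d$ there are a dilation $\pi$ of a member of $\mathcal U_d$, with covariance $\Sigma_\pi=(1-\varepsilon_2)I_d$, and numbers $\sigma_*,\delta_*\in(0,\infty)$ with the following property. Suppose that $\delta_*\le\delta<\infty$, that $A_1>2d$, and that $(\varepsilon_1,A_1)$ contains every $\sigma_*K_j$. Then, from every initial state,*
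$$\mathbb P(\sigma_n\in\sigma_*K_j\text{ for all large }n)>0,\qquad j=1,\dots,J.$$

**Remark 2.2.** These targets satisfy Atchadé's tail condition (A1), since $x\cdot\nabla U(x)\ge c|x|^2$ and $|\nabla U(x)|\le C|x|$ for large $|x|$. His moment and gain conditions hold as well. His law of large numbers therefore still applies. What fails, for $J\ge2$, is the existence of a deterministic limit for the scale.

## 3 An explicit example

The targets of Theorem 2.1 are elaborate. At lower acceptance rates, non-monotonicity is already visible for a ball with a linear penalty outside it.

**Proposition 3.1.** *Fix $K,s>0$. Let $U(x)=k(|x|-\sqrt d)_+$ with $k=\sqrt d+Kd^{1/6}$, and let $\delta\ge k$. If $\Phi$ is the standard normal distribution function, then*
$$\lim_{d\to\infty}\tau_\delta\big(2\sqrt K\,s\,d^{-1/6}\big)=2e^{2K^3s^4}\,\Phi\big(-K^{3/2}(s+s^3)\big).$$

For $K=3$, the limit is about $0.024$ at $s=0.6$ and about $0.076$ at $s=1$.

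*Proof.* Write $\sigma^2=h=ld^{-1/3}$, where $l=4Ks^2$. Let $(X,Y)\sim p$, $r=|X|$ and $r'=|Y|$. The density of $\rho=d^{1/6}(r-\sqrt d)$ is proportional to $(1+\rho d^{-2/3})_+^{d-1}e^{-(d^{1/3}+K)\rho_+}$. Hence $\rho$ converges in law to an exponential variable of rate $K$.

On $\{\rho>0\}$ we have $r'^2=(r-hk/2+\sqrt hZ)^2+h\chi^2_{d-1}$, where $Z$ is standard normal and $r,Z,\chi^2_{d-1}$ are independent. Expanding gives
$$d^{1/6}(r'-r)=\Xi+o_P(1),\qquad\Xi=-lK/2+l^2/8+\sqrt l\,Z.$$

If $r'<\sqrt d$, then (2.2) equals $-hk^2/8+O_P(d^{1/3})$, which tends to $-\infty$. If $r'>\sqrt d$, it equals $-\frac k2(r'-r)(1-\cos\phi)$, where $\phi$ is the angle between $X$ and $Y$. Since $1-\cos\phi=(1+o_P(1))h/2$, this is $-l\Xi/4+o_P(1)$.

Integrating out $\rho$, the limiting acceptance rate is
$$\mathbb E(e^{K\Xi};\Xi<0)+\mathbb E(e^{-l\Xi/4};\Xi>0).$$
Each term equals $e^{Kl^2/8}\Phi(-K\sqrt l/2-l^{3/2}/8)$. ∎

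## 4 Proofs of the results

### 4.1 Proof of Proposition 2.1

Let $E_t=\{\pi>t\}$, which has finite measure for $t>0$. We have $\pi(x)\wedge\pi(y)=\int_0^\infty1_{E_t}(x)1_{E_t}(y)\,dt$. Plancherel's formula gives, for a constant $c_d>0$,
$$\tau_0(\sigma)=c_d\int_0^\infty\!\!\int|\widehat{1_{E_t}}(k)|^2e^{-\sigma^2|k|^2/2}\,dk\,dt.$$
This is strictly decreasing in $\sigma$.

The drift moves the proposal mean by at most $\sigma\delta/2$ standard deviations. It therefore changes each of $p$ and $p^*$ by at most $0.2\,\sigma\delta$ in total variation. Finally, $1-\tau_\delta$ is the total variation distance between $p$ and $p^*$. ∎

### 4.2 Proof of Theorem 2.1

We first build a planar density with two narrow tips, containing small sets whose resonances trace out $f$. We then take so many copies that a bounded number of them lie in the tips. Next, extra coordinates suppress the moves near the tips, except those between the selected sets. Finally, we smooth and normalize.

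Throughout, $s\in[1,B]$ and $s',s''\in[\frac12,2B]$, and limits are uniform in these parameters. When bounded convergence is used, uniformity follows by running the argument along convergent sequences of parameters. Put $\bar g=1+\max|f|$ and $g=f+\bar g>0$.

**The resonant sets.** For $u_0>0$ define
$$\psi(\xi,u)=\frac{(|\xi|-u)_+^4}{u^3}+(u_0-u)_+^4\quad(u>0),\qquad\psi=+\infty\quad(u\le0).$$
The function $(y,u)\mapsto y_+^4/u^3$ is convex, and nondecreasing in $y$, so $\psi$ is convex. Also, $\psi$ is $C^3$ on $\{u>0\}$, and its Hessian is positive definite on
$$\mathcal W=\{0<u<|\xi|\wedge u_0\}.$$

Let $\varphi_s$ be the $N(0,s^2)$ density, and put
$$p_u(\xi,\xi')=e^{-\psi(\xi,u)}\varphi_s\big(\xi'-\xi+\tfrac{s^2}2\partial_\xi\psi(\xi,u)\big).$$
For a set $I\subset\mathcal W$ with sections $I_u$, define
$$j^+(s)=\int du\iint_{I_u\times I_u}p_u,\qquad j^-(s)=\int du\iint_{I_u\times I_u}p_u\wedge p_u^*.$$

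**Lemma 4.1.** *There are $u_0,\beta>0$ and a set $I$ such that $|j^\pm-\beta g|\le\varepsilon\beta$ on $[1,B]$. The set $I$ is symmetric in $\xi$ and is a finite union of open discs whose closures are disjoint and contained in $\mathcal W$.*

*Proof.* Let $H_K(y)=e^{-Ky^2}+e^{-K(y-1/y)^2}$, and extend $g$ to a positive continuous function on $[\frac12,2B]$. The substitution $t=se^{-v}$ shows that, as $K\to\infty$,
$$\Big(\int_{\mathbb R}e^{-4Kv^2}dv\Big)^{-1}\int_{1/2}^{2B}g(t)\,s^{-1}H_K(s/t)\,dt\longrightarrow g(s)$$
uniformly on $[1,B]$. Taking Riemann sums, we obtain $K$, finitely many distinct $s_j$, and weights $g_j>0$ with
$$\Big|\sum_jg_js^{-1}H_K(s/s_j)-g(s)\Big|\le\varepsilon/2.\tag{4.1}$$

Set
$$b_j=s_j\sqrt{K/2},\qquad G_j=\sqrt{8K}/s_j,\qquad c_j=\frac{b_j}{1+(G_j/4)^{1/3}}.$$
The $c_j$ are distinct, being strictly increasing in $s_j$. Choose $u_0>\max c_j$. Then $(\pm b_j,c_j)\in\mathcal W$ and $\partial_\xi\psi(\pm b_j,c_j)=\pm G_j$. By symmetry, $p_{c_j}=p_{c_j}^*$ on $\{-b_j,b_j\}^2$. Moreover,
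$$\varphi_s(s^2G_j/2)+\varphi_s(2b_j-s^2G_j/2)=\varphi_1(0)\,s^{-1}H_K(s/s_j).$$

Let $I$ be the union of the discs of radius $\eta r_j$ centered at $(\pm b_j,c_j)$. For small $\eta$, different indices $j$ occupy disjoint ranges of $u$. The squared chord length of a disc of radius $r$ integrates to $16r^3/3$. So, as $\eta\to0$,
$$\eta^{-3}j^\pm(s)\longrightarrow\sum_j\tfrac{32}3r_j^3e^{-\psi(b_j,c_j)}\varphi_1(0)\,s^{-1}H_K(s/s_j).$$
Choose the $r_j$ so that this is the sum in (4.1). Then take $\eta$ small and $\beta=\eta^3$. ∎

**The planar density.** For $\theta\in(0,1]$ and $L\ge1$, consider the rhombus $\mathcal R=\{|v|<\theta(L-|w|)\}$. Fix $L=L(\theta)$ so large that, under the standard Gaussian conditioned on $\mathcal R$, both coordinates have standard deviation in $(0.9,1.1)$. For small $\ell>0$ and $\zeta=(v,w)$, put
$$\xi=v/\ell,\qquad u_\pm=\theta(L\pm w)/\ell,\qquad u=u_+\wedge u_-,$$
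$$\Psi(\zeta)=\tfrac12|\zeta|^2+\psi(\xi,u_+)+\psi(\xi,u_-).$$
Let $\nu\propto e^{-\Psi}$. As $\ell\to0$, $e^{-\Psi}$ converges a.e. to $e^{-|\zeta|^2/2}1_{\mathcal R}$, and it is dominated by $e^{-|\zeta|^2/2}$. The density of $(\xi,u)$ under $\nu$ can therefore be written
$$\kappa_\ell\,k_\ell(\xi,u)\,e^{-\psi(\xi,u)},\qquad\kappa_\ell=\frac{2\ell^2e^{-L^2/2}}{\theta\int_{\mathcal R}e^{-|\zeta|^2/2}d\zeta},\tag{4.2}$$
where, for fixed $\theta$, the functions $k_\ell$ are uniformly bounded and tend to $1$ pointwise.

Let $p_\nu$ be the joint density of $\zeta\sim\nu$ and its proposal $N(\zeta-\frac12\ell^2S^2\nabla\Psi(\zeta),\ell^2S^2)$, where $S=\operatorname{diag}(s,s')$. We identify a set of pairs $(\xi,u)$ with its preimage in the $\zeta$ plane. For $u_1\ge\max(16,2u_0)$, put
$$O=\{u>u_1\},\qquad A=I\cup O,\qquad M=\int_{\{0<u\le u_1\}}e^{-\psi}\,d\xi\,du<\infty,$$
$$a^+=\iint_{A\times A}p_\nu,\qquad a^-=\iint_{A\times A}p_\nu\wedge p_\nu^*.$$

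**Lemma 4.2.** *One can choose $u_1$ and $\theta$ so that $M>\beta\bar g$ and, for all small $\ell$,*
$$\big|\kappa_\ell^{-1}(1-a^\pm)-M+\beta g(s)\big|\le2\varepsilon\beta.$$

*Proof.* Define
$$J^+=\iint_{I\times I}p_\nu,\qquad J^-=\iint_{I\times I}p_\nu\wedge p_\nu^*,$$
$$E=\iint_{O^c\times O}p_\nu,\qquad R=\iint_{O\times\mathbb R^2}(p_\nu-p_\nu\wedge p_\nu^*).$$
Since $\iint_{O\times O^c}p_\nu\wedge p_\nu^*\le E$, we have
$$\nu(O)+J^--R-E\le a^-\le a^+\le\nu(O)+J^++E.\tag{4.3}$$
By (4.2), $(1-\nu(O))/\kappa_\ell\to M$.

*The term $R$.* Work in the coordinates $\zeta/\ell$. Fix a point of $O$, and put $\rho=u^{3/4}\le u/2$ and $y=(|\xi|-u)/\rho$. At any point of the ball of radius $\rho$ around it, written with primes,
$$u_\pm'\ge u/2\ge u_0,\qquad|\xi'|-u_\pm'\le(y+2)\rho.$$
If $y\le-2$, both $\psi$ terms vanish on this ball. Otherwise their derivatives of order $k\le3$ are linear combinations of the functions $(|\xi'|-u'_\pm)_+^{4-i}(u'_\pm)^{-3-k+i}$, $0\le i\le k$. The coefficients are bounded because $\theta\le1$. Since $\rho^4=u^3$, these derivatives are bounded by $C(y+3)^4\rho^{-k}$.

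On the same ball, the quadratic part of $\Psi$ has gradient at most $\ell(|v|+2L)$ and Hessian $\ell^2I_2$. By Lemma 4.4 below, the rejection probability at our point is at most
$$C\big[(y+3)^{12}\rho^{-3}1_{\{y>-2\}}+\rho^{-4}+\ell^3(|v|+2L)^3\big],$$
where $C$ depends only on $B$.

The last term has $\nu$-integral $O(\ell^3)=o(\kappa_\ell)$. On $O$ we have $\psi=y_+^4$. The integral of the other two terms against $e^{-\psi}d\xi$ is thus at most $C(\rho^{-2}+u\rho^{-4})\le Cu^{-3/2}$. Dominated convergence in (4.2) gives
$$\limsup_{\ell\to0}R/\kappa_\ell\le Cu_1^{-1/2},$$
with $C$ independent of $\theta$. Since $M\to\infty$ as $u_1\to\infty$, we can fix $u_1$ so that this bound is less than $\varepsilon\beta/4$ and $M>\beta\bar g$.

*The terms $J^\pm$ and $E$.* Each is the integral, over $\{u\le u_1\}$ and against (4.2), of a conditional probability. Fix $(\xi,u)$ and the standard normal variables $Z_1,Z_2$ driving the proposal. By symmetry, take $w<0$. As $\ell\to0$, the coordinates of the proposal tend to
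$$\xi'=\xi-\tfrac12s^2\partial_\xi\psi+sZ_1,\qquad u'=u-\tfrac12(\theta s')^2\partial_u\psi+\theta s'Z_2.$$
When $u'>0$, the log acceptance ratio tends to (2.2) for the potential $\psi$ and the matrix $\operatorname{diag}(s,\theta s')$.

Now let $\theta\to0$. Then $u'\to u$, and this log ratio tends to $\log(p_u^*/p_u)(\xi,\xi')$. The boundaries of $I$, $I_u$ and $O$ are null sets. Two applications of bounded convergence give
$$\lim_{\theta\to0}\lim_{\ell\to0}J^\pm/\kappa_\ell=j^\pm(s),\qquad\lim_{\theta\to0}\lim_{\ell\to0}E/\kappa_\ell=0.$$
Fix $\theta$ small enough, and conclude from (4.3) and Lemma 4.1. ∎

**Suppressing the other moves.** All parameters except $\ell$ are now fixed, independently of $\bar\tau$. For a constant $t>0$ and large $d$, set
$$\ell=d^{-1/5},\qquad m=\lfloor t/\kappa_\ell\rfloor,\qquad N=d-2m\sim\ell^{-5},\qquad\varrho=\ell^{4/3}.$$
Write $x=(\zeta_1,\dots,\zeta_m,z)\in(\mathbb R^2)^m\times\mathbb R^N$.

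Choose a smooth function $\chi(\xi,u)$, even in $\xi$, that equals $u_1-u$ outside a compact subset of $\mathcal W$. We require it to be negative on $I$ and positive on $\{u<u_1\}\setminus\bar I$. It suffices to modify $u_1-u$ near each disc. Define
$$F=\max_{i\le m,\ \pm}\chi(\xi_i,u_{i,\pm}),\qquad W(z)=\frac{\varrho^2}2\sum_{k=1}^N\cos(z_k/\varrho),$$
$$U^\circ=\sum_{i=1}^m\Psi(\zeta_i)+\tfrac12|z|^2,\qquad U=U^\circ+\big(\ell^{1/12}F+W\big)_+.\tag{4.4}$$

For small $\ell$, the function $\psi+\ell^{1/12}\chi$ is convex, because $\chi$ is affine outside a compact set on which $\nabla^2\psi$ is positive definite. Also, $W+|z|^2/4$ is convex. Now $U$ is the maximum of $U^\circ$ and the $2m$ functions $U^\circ+W+\ell^{1/12}\chi(\xi_i,u_{i,\pm})$. Hence
$$U-|x|^2/4\ \text{ is convex and nonnegative.}\tag{4.5}$$

Let $\pi\propto e^{-U}$ and $\pi^\circ\propto e^{-U^\circ}$. Under $\pi^\circ$, the mean of $W$ is $\frac12N\varrho^2e^{-1/(2\varrho^2)}$ and its variance is at most $N\varrho^4$. So $W=O_P(\ell^{1/6})$. Since $F$ is bounded above on the support, the last term of (4.4) tends to $0$ in $\pi^\circ$-probability. Therefore
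$$\mathcal Z:=\pi^\circ(e^{U^\circ-U})\to1,\qquad\pi\le\pi^\circ/\mathcal Z,\qquad\int|\pi-\pi^\circ|\to0.\tag{4.6}$$

**Lemma 4.3.** *Consider the MALA for $\pi$ with step sizes $\ell s$, $\ell s'$ and $\ell s''$ in the $v$, $w$ and $z$ coordinates. As $d\to\infty$, its acceptance rate lies between $(a^-)^m-o(1)$ and $(a^+)^m+o(1)$.*

*Proof.* Let $p$ and $p^\circ$ be the joint densities of state and proposal for $U$ and $U^\circ$. Put
$$\Omega=\{\ell^{1/12}F+W<0\},\qquad h=(\ell s'')^2,\qquad Q=h\varrho^2N\asymp\ell^{-1/3}.$$
The set $\{\ell^{1/12}F+W=0\}$ is null, since $W$ is analytic and nonconstant.

*Moves from $\Omega^c$ are rejected.* Let $z,z'$ be the last $N$ coordinates of $x,y$, and set
$$T(x,y)=\nabla W(z)\cdot\big(z'-(1-h/2)z\big).$$
On $\Omega^c$ we have $\nabla_zU=z+\nabla W$ a.e. So under $p$, on the event $x\notin\Omega$,
$$T=-\tfrac h2|\nabla W(z)|^2+\sqrt h\,|\nabla W(z)|\,Z$$
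with $Z$ standard normal. By Chebyshev's inequality and (4.6), $|\nabla W(z)|^2=(1+o_P(1))\varrho^2N/8$. Thus $T/Q=-1/16+o_P(1)$ on this event.

Under $p^*$, the point $y$ has law $\pi$. Given $y$, the $z_k$ are independent normal variables with variance $h$ and means $(1-h/2)z_k'+O(h\varrho)$, whether or not $y\in\Omega$. The variable $\Delta_k=z_k'-(1-h/2)z_k$ has conditional mean $O(h(1+|z_k'|))$ and conditional variance at most $h$. Hence $\mathbb E\operatorname{Var}(T\mid y)\le CQ$. Gaussian integration by parts gives
$$\big|\mathbb E(\Delta_k\sin(z_k/\varrho)\mid y)\big|\le\big(|\mathbb E(\Delta_k\mid y)|+h/\varrho\big)e^{-h/(2\varrho^2)}.$$
Since $h/\varrho^2\ge\ell^{-2/3}/4$, it follows that $\mathbb E|\mathbb E(T\mid y)|\to0$. So $T/Q\to0$ in probability under $p^*$. Consequently
$$\iint_{\Omega^c\times\mathbb R^d}p\wedge p^*\le p(x\notin\Omega,\ T>-Q/32)+p^*(T\le-Q/32)\longrightarrow0.$$
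By symmetry, the same holds on $\mathbb R^d\times\Omega^c$.

*Moves within $\Omega$.* On $\Omega$, the potentials $U$ and $U^\circ$ agree, and so do their gradients. Thus $p=p^\circ/\mathcal Z$ on $\Omega\times\Omega$, and the acceptance rate is
$$\iint_{\Omega\times\Omega}p^\circ\wedge p^{\circ*}+o(1).$$

For small $\ell$, the larger of $u_{i,\pm}$ exceeds $u_1+1$. So $\{F<0\}=A^m\times\mathbb R^N$. Because $\ell^{-1/12}W\to0$ in probability, for each $c\in(0,1)$ we have
$$\limsup_{d\to\infty}\pi^\circ(\Omega\,\triangle\,\{F<0\})\le\limsup_{d\to\infty}m\,\nu(|\chi|\le c)=t\int_{\{|\chi|\le c\}}e^{-\psi}.$$
The right side tends to $0$ with $c$. We may therefore replace $\Omega$ by $A^m\times\mathbb R^N$.

Finally, $p^\circ=p_\nu^{\otimes m}\otimes p_G$, where $p_G$ belongs to the standard Gaussian on $\mathbb R^N$. By (2.2), $\log(p_G/p_G^*)=\frac h8(|z'|^2-|z|^2)$. Its mean under $p_G$ is $Nh^3/32=O(\ell)$. Pinsker's inequality gives $\iint|p_G-p_G^*|\to0$. The acceptance rate is therefore
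$$\iint_{A^m\times A^m}p_\nu^{\otimes m}\wedge(p_\nu^*)^{\otimes m}+o(1).$$
The integrand lies between $(p_\nu\wedge p_\nu^*)^{\otimes m}$ and $p_\nu^{\otimes m}$. ∎

*Proof of Theorem 2.1.* Take
$$\omega=\frac\beta{M-\beta\bar g},\qquad t=\frac{\log(1/\bar\tau)}{M-\beta\bar g}.$$
By Lemmas 4.2 and 4.3, for large $d$ the acceptance rate in Lemma 4.3 has the form
$$\bar\tau^{\,1-\omega(f(s)+e)},\qquad|e|\le3\varepsilon,\tag{4.7}$$
for all $s,s',s''$.

The potential $U$ is even in each coordinate. It is also invariant under permutations of the $\zeta_i$ and of the $z_k$. So $\pi$ is centered and has diagonal covariance, with standard deviations $\varsigma_1,\varsigma_2,\varsigma_3$ for the three kinds of coordinates. Single coordinates have bounded fourth moments under $\pi^\circ$. By (4.6) and the choice of $L$, all $\varsigma_i$ lie in $(0.9,1.1)$ for large $d$.

Divide each coordinate by its standard deviation, and put $\sigma_*=\ell/\varsigma_1$. In the new coordinates, the MALA with scale $\sigma_*s$ and $\Lambda=I_d$ is the chain of Lemma 4.3 with $s'=s\varsigma_2/\varsigma_1$ and $s''=s\varsigma_3/\varsigma_1$. Thus (4.7) applies to it.

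It remains to smooth $U$, with $d$ fixed. Take the Moreau envelope
$$x\mapsto\inf_y\{U(y)-|y|^2/4+k|x-y|^2\},$$
convolve it with a radial mollifier of radius $1/k$, and add $|x|^2/4$. By (4.5), the resulting function $U_k$ is smooth and satisfies
$$U_k\ge|x|^2/4,\qquad\tfrac12I_d\le\nabla^2U_k\le(2k+\tfrac12)I_d.$$
It has the symmetries of $U$. Moreover, $U_k\to U$ on the open set $\{U<\infty\}$ and outside its closure. By convexity, $\nabla U_k\to\nabla U$ wherever $U$ is differentiable (Rockafellar (1970), Theorem 24.5).

The normalizing constants and standard deviations converge by dominated convergence. For large $k$, the standardized density belongs to $\mathcal U_d$, since $0.9^2/2>1/3$. Along any convergent sequence $s_k$ and any truncation levels $\delta_k\in[k,\infty]$, its joint densities $p$ converge a.e., and hence in $L^1$ by Scheffé's lemma. So its acceptance rate converges to (4.7), uniformly in $s\in[1,B]$ and $\delta\ge k$.

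A large $k$ and $\delta_*=k$ give (2.3) with $4\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### 4.3 Proof of Theorem 2.2

We use the usual scheme for attractors of stochastic approximations (Benaïm (1999)). We show that a neighborhood of each interval retains the process with high probability, and then that it can be reached.

Apply Theorem 2.1 with $\varepsilon=\frac12$ and a function $f$ equal to $1$ at the left endpoints of the $K_j$ and $-1$ at the right endpoints. Dilate the target by $\sqrt{1-\varepsilon_2}$, rescaling $\sigma_*$ and $\delta_*$ accordingly. Then $\Sigma_\pi+\varepsilon_2I_d=I_d$.

Fix $[a,b]=\sigma_*K_j$. By continuity, there is $r\in(0,(b-a)/2)$, with $r<1$, such that whenever $|\Gamma-\Sigma_\pi|\le r$,
$$\tau_\delta(\cdot,\Gamma+\varepsilon_2I_d)>\bar\tau\ \text{ on }[a,a+r],\qquad\tau_\delta(\cdot,\Gamma+\varepsilon_2I_d)<\bar\tau\ \text{ on }[b-r,b].\tag{4.8}$$
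Choose $\eta>0$ with $3\eta+9\eta^2<r$, and define
$$\mathcal E_n=\{|X_n|<2\sqrt d,\ \ |\mu_n|<\eta,\ \ |\Gamma_n-\Sigma_\pi|<\eta,\ \ a+r<\sigma_n<b-r\}.$$

*Retention.* Put $\vartheta_n=(\sigma_n,\mu_n,\Gamma_n)$. Write its increment before projection as $\gamma_n(\bar H(\vartheta_n)+e_{n+1})$, where
$$\bar H(\vartheta)=\big(\tau_\delta(\sigma,\Gamma+\varepsilon_2I_d)-\bar\tau,\ -\mu,\ \Sigma_\pi+\mu\mu'-\Gamma\big).$$
Take $n$ large, so that $\gamma_n\le\eta$. By Lemma 4.5 below, on $\mathcal E_n$ the event
$$\sup_{k\ge n}\Big|\sum_{i=n}^k\gamma_ie_{i+1}\Big|\le\eta$$
has conditional probability at least $\frac12$. Suppose both events occur. Then every sum of consecutive terms $\gamma_ie_{i+1}$ after time $n$ has norm at most $2\eta$.

As long as no projection has acted since time $n$, Abel summation in the two linear recursions gives
$$|\mu_k|\le3\eta,\qquad|\Gamma_k-\Sigma_\pi|\le3\eta+9\eta^2.$$
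An excursion of $\sigma_k$ below $a+r$ starts at or above $a+r-\eta$. By (4.8) its drift is positive, so it stays at or above $a+r-3\eta>a$. The same argument applies at $b$.

These bounds also hold for the next unprojected value, and they place it inside the constraint set. By induction, no projection acts and $\sigma_k\in[a,b]$ for all $k\ge n$.

*Accessibility.* We must show that $\mathbb P(\mathcal E_n)>0$ for all large $n$. We construct a deterministic sequence of proposals and decisions from three kinds of step:

- Propose the current point and accept. Then $\alpha=1$, which raises the scale.
- Propose a distant point with $\alpha<\bar\tau/2$ and reject, which lowers the scale. Such points exist because the drift is bounded and $\pi$ has Gaussian tails.
- Propose any prescribed point and accept. This is possible because $\alpha>0$.

Fix $k$ with $(k-1)\min(1-\bar\tau,\bar\tau/2)>2$. Once every $k$ steps, use the third kind of step to move cyclically through the $2d$ points on the coordinate axes at distance $\sqrt{d(1-\varepsilon_2)}$ from the origin. At all other steps, push the scale towards $(a+b)/2$.

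Since $\gamma_n\to0$, $\gamma_{n+1}/\gamma_n\to1$ and $\sum\gamma_n=\infty$, the scale converges to $(a+b)/2$. The positions are eventually periodic, with mean $0$ and covariance $\Sigma_\pi$. As $A_1>2d$, the projection $p_3$ is eventually inactive, and summation by parts gives $\mu_n\to0$. Then $p_2$ is eventually inactive too, and $\Gamma_n\to\Sigma_\pi$.

This path satisfies the strict inequalities defining $\mathcal E_n$ for all large $n$. For fixed decisions, the state at time $n$ is continuous in the proposals. The proposals have positive densities, and the prescribed decisions have positive probability near the path. Hence $\mathbb P(\mathcal E_n)>0$. ∎

### 4.4 Two technical lemmas

**Lemma 4.4.** *Let $U$ be a potential on $\mathbb R^2$ that is $C^3$ on the ball of radius $\rho$ around $x$. Suppose that its derivatives of order $k=1,2,3$ have norm at most $a^k$ there. Let $S$ be diagonal with entries in $[\frac12,2B]$. Then the proposal $N(x-\frac12S^2\nabla U(x),S^2)$ is rejected with probability at most $C(a^3+\rho^{-4})$, where $C$ depends only on $B$.*

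*Proof.* We may assume $a\le1$. Then the proposal $Y$ satisfies $\mathbb E|Y-x|^4\le C$, so it leaves the ball with probability at most $C\rho^{-4}$.

Inside the ball, the first three terms of (2.2) form the error of the trapezoidal rule, which is at most $a^3|Y-x|^3/12$ in absolute value. The last term is at most $Ca^3|Y-x|$ in absolute value. Now use $1-(1\wedge e^y)\le|y|$. ∎

**Lemma 4.5.** *In the setting of Section 4.3, let $V=c\pi^{-1/4}\ge1$, and let $\mathcal F_n$ be the history up to time $n$. For $n\ge1$,*
$$\mathbb E\Big(\sup_{k\ge n}\Big|\sum_{i=n}^k\gamma_ie_{i+1}\Big|\ \Big|\ \mathcal F_n\Big)\le CV(X_n)^2\Big(\sum_{i\ge n}\gamma_i^2\Big)^{1/2}.$$

*Proof.* Write $P_\vartheta$ for the transition kernel. We use Propositions 2.1 and 2.2 and Lemma 4.2 of Atchadé (2006), in the numbering of the preprint. Under (A1) and for finite $\delta$, they give $C<\infty$ and $\rho<1$ such that, uniformly over the constraint set,
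$$\|P_\vartheta^k(x,\cdot)-\pi\|_V\le C\rho^kV(x),\qquad\|P_\vartheta(x,\cdot)-P_{\tilde\vartheta}(x,\cdot)\|_V\le C|\vartheta-\tilde\vartheta|V(x),$$
and $P_\vartheta V^2\le\rho V^2+C$. In particular, $\mathbb E(V(X_i)^2\mid\mathcal F_n)\le CV(X_n)^2$ for $i\ge n$. Since $V$ dominates $1+|x|^2$ up to a constant, the increment of $\vartheta_i$ is at most $C\gamma_iV(X_{i+1})$, both before and after projection.

Let $\gamma_iH_{\vartheta_i}(X_i)$ be the conditional mean of the unprojected increment. Then $\pi(H_\vartheta)=\bar H(\vartheta)$. The map $\vartheta\mapsto H_\vartheta$ is bounded and Lipschitz in the $V$-norm. For the first component, this uses that the mean acceptance probability at $x$ is $P_\vartheta(x,\{x\}^c)$.

The same two properties hold for $\hat H_\vartheta=\sum_{k\ge0}(P_\vartheta^kH_\vartheta-\bar H(\vartheta))$, by the identity
$$P_\vartheta^k-P_{\tilde\vartheta}^k=\sum_{i<k}(P_\vartheta^i-\pi)(P_\vartheta-P_{\tilde\vartheta})(P_{\tilde\vartheta}^{k-1-i}-\pi).$$
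The Poisson equation gives
$$e_{i+1}=m_{i+1}+\hat H_{\vartheta_i}(X_i)-\hat H_{\vartheta_i}(X_{i+1}),$$
where $m_{i+1}$ is a martingale difference with conditional second moment at most $CV(X_i)^2$. Doob's inequality gives the required bound for $\sum\gamma_im_{i+1}$.

After summation by parts, the remaining partial sums are bounded by a constant times
$$\gamma_nV(X_n)+\Big(\sum_{i\ge n}\gamma_i^2V(X_{i+1})^2\Big)^{1/2}+\sum_{i\ge n}\big((\gamma_i-\gamma_{i+1})V(X_{i+1})+\gamma_i^2V(X_{i+1})^2\big).$$
Taking conditional expectations completes the proof. ∎

## References

Atchadé, Y. F. (2006). An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift. *Methodol. Comput. Appl. Probab.* **8**, 235–254.

Atchadé, Y. F. and Fort, G. (2012). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II. *Bernoulli* **18**, 975–1001.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68. Springer.

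Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. and Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *Conference on Learning Theory*. arXiv:2012.12810.

Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

Roberts, G. O. and Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* **60**, 255–268.

Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* **2**, 341–363.

Robnik, J. and Seljak, U. (2026). Faster parallel MCMC: Metropolis adjustment is best served warm. arXiv:2601.16696.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sherlock, C. and Roberts, G. O. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15**, 774–798.

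Vihola, M. (2012). Robust adaptive Metropolis algorithm with coerced acceptance rate. *Stat. Comput.* **22**, 997–1008.

Vogrinc, J. and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* **31**, 972–1019.
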